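# A short proof of the interior point EP theorem for general LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Illés, Nagy and Terlaky proved that, for a linear complementarity problem (*LCP*) with rational data and a bound $\tilde\kappa$ fixed in advance, one can in polynomial time solve the problem, solve its dual, or conclude that the matrix is not $\mathcal P_*(\tilde\kappa)$. We derive this theorem from a single estimate for the Newton step. The estimate lets us move all complementarity products close to any prescribed positive level, unless a vector violating the $\mathcal P_*(\tilde\kappa)$ inequality appears. A very low level settles the feasible case, and a very high level settles the infeasible case. The proof needs no big-M embedding, no *LCP* duality theorem and no theory of sufficient matrices. Its bit complexity is polynomial in the input length and the value of $\tilde\kappa$, and the third outcome always comes with an explicit violating vector.

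**Keywords:** linear complementarity problem, $\mathcal P_*(\kappa)$-matrix, EP theorem, interior point method, target following.

## 1 Introduction

Given $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$, the *linear complementarity problem* (*LCP*) asks for $x,s\in\mathbb R^n$ with

$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$

where $xs$ is the componentwise product. Its *dual* (*DLCP*) asks for $u,z\in\mathbb R^n$ with

$$u+M^Tz=0,\qquad q^Tz=-1,\qquad uz=0,\qquad u,z\ge0. \tag{2}$$

Deciding the solvability of (1) is NP-complete. For the $\mathcal P_*(\kappa)$-matrices of Kojima et al. [11], however, interior point methods (IPMs) run in time polynomial in $\kappa$ and the input length.

One would like to use such methods without knowing the class of $M$. Existentially polynomial-time (EP) theorems [1] suit this purpose: they list alternatives, at least one of which holds and has a short certificate. Fukuda, Namiki and Tamura [4] put the *LCP* duality theorem of Fukuda and Terlaky [5] in this form by a finite pivot method. Illés, Nagy and Terlaky obtained the following polynomial time counterpart.

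**Theorem 1** ([7, Theorem 27]) *Fix $\tilde\kappa\ge0$. For arbitrary rational $M$ and $q$, a polynomial time algorithm establishes one of the following: the LCP has a solution of polynomial size; the DLCP has a solution of polynomial size; $M\notin\mathcal P_*(\tilde\kappa)$.*

Besides linear programming, the proof in [7] has four ingredients:

- the convergence analysis of an existing IPM, reworked so that each failing estimate yields a certificate;
- the big-M embedding of [11], with lemmas transferring the matrix class and the solutions;
- the duality theorem [5], for the case when the artificial variables do not vanish;
- the row sufficiency of $\mathcal P_*(\kappa)$-matrices [6], for the case of a noncomplementary dual feasible point [8].

Two recent papers are closely related. E.-Nagy and Végh [3] give a short proof of the last ingredient, and use an algorithm of Illés, Nagy and Terlaky as a subroutine of a rescaling method. Ma, Végh and Vladu [12] give a simple analysis of Newton steps through an operator norm characterization of the least admissible $\kappa$. They also improve the dependence on $\kappa$ and adapt their method to general matrices. Their algorithm tests feasibility and recovers an exact solution by linear programming, and in between it works with an auxiliary matrix.

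Our purpose is a simpler proof, and we claim no better iteration bound. We replace the first ingredient by one short lemma and remove the other three. The idea is to run one routine, on $M$ itself, towards both ends of a central path. If the linear constraints of (1) are feasible, a tiny shift of $q$ provides an interior point, and we drive the products $x_is_i$ down. Otherwise there is a dual feasible point. If that point is not complementary, it bounds some product $x_ks_k$ from above. We then drive the products up past this bound, and the routine has to return a certificate.

The tools are classical. The Newton estimate is of the kind found in [11, 15]. Following targets from a noncentral point, and centering by lifting the smallest products, come from the work of Mizuno [13] and Jansen et al. [9]. Testing the Newton direction and starting with a linear feasibility problem are ideas of [7, 8]. Rounding to a vertex is standard (see [11]). What we add is the reduction of the whole theorem to these two runs of one routine.

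Section 2 contains the Newton estimate, and Section 3 the routine with its bit complexity. Section 4 proves the theorem. It uses two standard facts of linear programming, which are proved in the Appendix. Thus the only algorithmic result taken on trust is that Gaussian elimination on rational data runs in polynomial time [2].

**Notations:**
Products, quotients, maxima and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $\min(w)$ for the least coordinate of $w$. The norm $\|\cdot\|$ is Euclidean. *Size* means binary encoding length, and *time* counts bit operations. The two feasible sets are

$$\mathcal F=\{(x,s)\ge0:\ -Mx+s=q\},\qquad \mathcal F_D=\{(u,z)\ge0:\ u+M^Tz=0,\ q^Tz=-1\}.$$

The proximity of $xs$ to a target $w>0$ is

$$\delta(xs,w)=\frac{\|xs-w\|}{\min(w)}.$$

## 2 Certificates and the Newton step

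For $y\in\mathbb R^n$, let $\sigma_+(y)$ be the sum of the positive coordinates of $y(My)$, and let $-\sigma_-(y)$ be the sum of its negative coordinates.

**Definition 2** *The matrix $M$ belongs to $\mathcal P_*(\tilde\kappa)$ if $\sigma_-(y)\le(1+4\tilde\kappa)\,\sigma_+(y)$ for every $y\in\mathbb R^n$. A vector violating this inequality is called a* certificate.

A certificate for $\lceil\tilde\kappa\rceil$ is also one for $\tilde\kappa$, so we may assume that $\tilde\kappa$ is a nonnegative integer. Put

$$K=1+4\tilde\kappa,\qquad \tau=\frac1{16K}.$$

At a pair $x,s>0$, the Newton direction towards the target $w$ is $(y,My)$, where

$$(S+XM)\,y=w-xs. \tag{3}$$

**Lemma 3** *Let $M$ be arbitrary, let $x,s,w>0$, and suppose that $\delta(xs,w)\le4\tau$.*

*(i) Every nonzero vector in the kernel of $S+XM$ is a certificate.*

*(ii) If $y$ solves (3) and is not a certificate, then $x^+=x+y$ and $s^+=s+My$ satisfy*

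$$\delta(x^+s^+,w)\le\tau,\qquad 0<x^+\le3x.$$

**Proof:** For a nonzero kernel vector $y$, the vector $y(My)=-(s/x)\,y^2$ is nonpositive and nonzero. This proves (i).

For (ii), put $t=\min(w)$ and $p=y(My)$. Since $4\tau\le1/2$, we have $xs\ge w/2$. Hence, whenever $p_i>0$,

$$(w_i-x_is_i)^2=\big(s_iy_i+x_i(My)_i\big)^2\ge4x_is_i\,p_i\ge2t\,p_i .$$

Summation gives $\sigma_+(y)\le(4\tau t)^2/(2t)=8\tau^2t$. As $y$ is not a certificate,

$$\|p\|\le\sigma_+(y)+\sigma_-(y)\le2K\sigma_+(y)\le16K\tau^2t=\tau t.$$

By (3),

$$x^+s^+=w+p,\qquad sx^++xs^+=xs+w.$$

The first identity gives the proximity bound and $x^+s^+>0$, so $x_i^+$ and $s_i^+$ have the same sign. The second shows that this sign is positive. It then also gives $sx^+\le xs+w\le3xs$. ■

## 3 An interior point algorithm in EP form

In this section we are given rational vectors $x^0,s^0>0$ and a rational level $\mu>0$. We move $xs$ close to $\mu e$ while keeping $s-Mx$ equal to $q^0:=s^0-Mx^0$. No centrality is required of the starting pair.

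### 3.1 The targets

Let $w^0=x^0s^0$. Let $t_{\min}$ and $t_{\max}$ be the least and the greatest of the numbers $w^0_1,\dots,w^0_n,\mu$, and put $\rho=1+\tau/\lceil\sqrt n\,\rceil$. Starting with $t=\min(w^0)$ and the one-element list $w^0$, we build a list of targets in two stages.

1. While $t<t_{\max}$, replace $t$ by $\rho t$ and append $\max(w^0,te)$.
2. Then, while $t>\mu$, replace $t$ by $\max(\mu,t/\rho)$ and append $te$.

After the first stage the last target is $te$, with $t\ge\mu$. So the list is $w^0,w^1,\dots,w^N=\mu e$, where

$$N\le2\left\lceil\log_\rho\frac{t_{\max}}{t_{\min}}\right\rceil+1=\mathcal O\left(K\sqrt n\,\log\frac{2t_{\max}}{t_{\min}}\right). \tag{4}$$

The value of $t$ belonging to $w^j$ is $t_j=\min(w^j)\ge t_{\min}$. Consecutive values differ by a factor of at most $\rho$, and no coordinate of the target changes by more than $t$ does. Therefore

$$t_{j-1}\le\rho\,t_j,\qquad \|w^j-w^{j-1}\|\le\sqrt n\,(\rho-1)\,t_j\le\tau t_j. \tag{5}$$

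### 3.2 Target-following algorithm

We take one full Newton step per target, and round the result to keep its size under control. Write $\lceil v\rceil_\beta=2^{-\beta}\lceil2^\beta v\rceil$, componentwise.

> **Input:** a rational matrix $M$; the bound $\tilde\kappa$; rational $x^0,s^0>0$ and $\mu>0$.
>
> **begin**
> &emsp;$x:=x^0$, $s:=s^0$;
> &emsp;**for** $j=1,\dots,N$ **do**
> &emsp;&emsp;**if** $S+XM$ is singular **then return** a nonzero vector of its kernel;
> &emsp;&emsp;solve (3) with $w=w^j$;
> &emsp;&emsp;**if** $y$ is a certificate **then return** $y$;
> &emsp;&emsp;find the least integer $\beta\ge0$ for which $\hat x=\lceil x+y\rceil_\beta$ and $\hat s=M\hat x+q^0$ satisfy $\delta(\hat x\hat s,w^j)\le2\tau$;
> &emsp;&emsp;$x:=\hat x$, $s:=\hat s$;
> &emsp;**end**
> &emsp;**return** $(x,s)$;
> **end.**

**Theorem 4** *For any rational $M$, $x^0,s^0>0$ and $\mu>0$, the algorithm returns either a certificate or a pair $x,s>0$ with*

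$$s-Mx=s^0-Mx^0,\qquad \tfrac12\mu e\le xs\le2\mu e. \tag{6}$$

*It takes at most $N$ iterations, and its time is polynomial in $K$ and the size of $(M,x^0,s^0,\mu)$.*

**Proof:** We claim that after $j$ completed iterations

$$x,s>0,\qquad s=Mx+q^0,\qquad \delta(xs,w^j)\le2\tau.$$

This is clear for $j=0$. If it holds for $j-1$, then by (5) and $\rho\le3/2$,

$$\|xs-w^j\|\le2\tau t_{j-1}+\tau t_j\le4\tau t_j.$$

So Lemma 3 applies. Either the iteration returns a certificate, or $x^+>0$ and $\delta(x^+s^+,w^j)\le\tau$, where $s^+=Mx^++q^0$. In the latter case $\beta$ exists by continuity. Moreover $\hat x\ge x^+>0$, and the proximity test gives $\hat x\hat s>0$, so $\hat s>0$. This proves the claim, and the case $j=N$ gives (6).

It remains to bound the sizes. Every trial vector satisfies $\hat x\le x^++e\le3x+e$. Hence all vectors $x$, $x^+$, $\hat x$ lie in $[0,R]^n$, where $R=4^N\max(1,\|x^0\|_\infty)$. From

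$$\hat x\hat s-x^+s^+=(\hat x-x^+)\,\hat s+x^+\big(M(\hat x-x^+)\big)$$

we obtain

$$\|\hat x\hat s-x^+s^+\|\le2^{-\beta}\,n\,\big(2R\|M\|_\infty+\|q^0\|_\infty\big),$$

where $\|M\|_\infty$ is the largest absolute row sum. The proximity test succeeds once the right-hand side is at most $\tau t_{\min}$. By (4), both $\log R$ and $\beta$ are therefore polynomially bounded, and so are the sizes of all iterates.

Each $t_j$ equals $\mu$ or $\rho^i\min(w^0)$ with $|i|\le N$, so the targets also have polynomial size. Thus each iteration consists of Gaussian elimination and polynomially many further operations on data of polynomial size. ■

## 4 Solving general LCPs

We use two standard facts about linear inequalities. Neither involves complementarity or a matrix class. The first is Farkas' lemma combined with polynomial time linear programming [10]. The second is the usual rounding to a vertex. Both are proved in the Appendix.

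**Lemma 5** *For rational $M$ and $q$, a point of $\mathcal F$ or a point of $\mathcal F_D$ can be found in time polynomial in the size of $(M,q)$.*

**Lemma 6** *Let $\mathcal Q=\{v\ge0:Av=b\}$ with $A,b$ rational. From $(A,b)$ one can compute in polynomial time a rational $\varepsilon>0$ with the following property. Given any rational $v\in\mathcal Q$, one can find in polynomial time a point $v^*\in\mathcal Q$ such that $v_j^*=0$ whenever $v_j\le\varepsilon$. The size of $v^*$ is polynomial in the size of $(A,b)$.*

In the next two lemmas, polynomial time refers to $K$, the size of $(M,q)$ and the size of the given point. Put $r=e-Me$.

### 4.1 The primal side: small products

**Lemma 7** *Given a rational $(\bar x,\bar s)\in\mathcal F$, one can find in polynomial time either a certificate or a solution of the LCP. The size of the solution is polynomial in the size of $(M,q)$.*

**Proof:** Let $\varepsilon$ be the number given by Lemma 6 for

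$$\mathcal Q=\{(x,s,\theta)\ge0:\ -Mx+s=q+\theta r\}.$$

Apply Theorem 4 with

$$x^0=\bar x+\varepsilon e,\qquad s^0=\bar s+\varepsilon e,\qquad \mu=\varepsilon^2/2,$$

and note that $s^0-Mx^0=q+\varepsilon r$. Unless we get a certificate, we get a point $(x,s,\varepsilon)\in\mathcal Q$ with $xs\le\varepsilon^2e$. For each $i$, one of $x_i$ and $s_i$ is then at most $\varepsilon$. Lemma 6 yields $(x^*,s^*,0)\in\mathcal Q$ with $x^*s^*=0$, which solves (1). ■

### 4.2 The dual side: large products

**Lemma 8** *Given a rational $(u,z)\in\mathcal F_D$ with $uz\ne0$, one can find a certificate in polynomial time.*

**Proof:** Choose $k$ with $u_kz_k>0$, and put $c=e^T(u+z)>0$. Apply Theorem 4 with

$$x^0=s^0=e,\qquad \mu=\frac{c^2}{u_kz_k}.$$

Any pair $x,s>0$ with $s-Mx=r$ satisfies

$$2\sqrt{u_kz_k\,x_ks_k}\le u_kx_k+z_ks_k\le u^Tx+z^Ts=z^T(s-Mx)=z^Tr=c.$$

Hence $x_ks_k\le\mu/4$, and (6) is impossible. So the algorithm returns a certificate. ■

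### 4.3 The EP theorem

We can now prove Theorem 1, with an explicit witness in each case.

**Theorem 9** *Let $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$ be arbitrary, of total size $L$, and let $\tilde\kappa\ge0$. In time polynomial in $L$ and $\lceil\tilde\kappa\rceil$ one can compute one of the following:*

*(1) a solution $(x,s)$ of the LCP, of size polynomial in $L$;*

*(2) a solution $(u,z)$ of the DLCP, of size polynomial in $L$;*

*(3) a vector violating the $\mathcal P_*(\tilde\kappa)$ inequality for $M$, of size polynomial in $L$ and $\lceil\tilde\kappa\rceil$.*

**Proof:** Lemma 5 gives a point of size polynomial in $L$. If it lies in $\mathcal F$, apply Lemma 7. If it lies in $\mathcal F_D$ and is complementary, it solves the *DLCP*. Otherwise apply Lemma 8. The size of a certificate is bounded by the running time. ■

The sets $\mathcal F$ and $\mathcal F_D$ cannot both be nonempty, since that would give $0\le u^Tx+z^Ts=q^Tz=-1$. So the second outcome does not occur when $\mathcal F\neq\emptyset$. In particular, Theorem 9 also contains the version with a given interior point [7, Theorem 23].

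## 5 Summary

For rational data and fixed $\tilde\kappa$, the EP theorem of Illés, Nagy and Terlaky follows from one Newton estimate, once the target level is allowed to rise as well as fall. Raising it centers an arbitrary interior point, which makes the big-M embedding unnecessary. It also turns a noncomplementary dual feasible point into a certificate, which makes row sufficiency unnecessary. With no artificial variables left to interpret, the duality theorem is not needed either, and the case in which [7] has only an indirect certificate disappears.

We have not reanalyzed the three particular IPMs of [7]. As in that paper, the running time is polynomial in the value of $\tilde\kappa$, rather than in its encoding length.

## 6 Appendix

A reader who accepts the two standard facts of Section 4 may skip this section. We include it to show that even a linear programming algorithm need not be assumed.

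**Proof of Lemma 6:** Scale $A$ and $b$ to be integral. Let $A$ have $m$ rows and $l$ columns, and put $\alpha=\max(1,\max_{i,j}|a_{ij}|)$ and $D=m!\,\alpha^m$. A vertex of $\mathcal Q$ is a point whose support indexes linearly independent columns of $A$. By Cramer's rule, a vertex has polynomial size and its nonzero coordinates are at least $1/D$.

Take $\varepsilon=1/(2lD)$. For the given $v$, fix $\mathcal J=\{j:v_j\le\varepsilon\}$, and let $f$ be the linear function that sums the coordinates in $\mathcal J$. Then $f(v)<1/D$, so any vertex $v^*$ with $f(v^*)\le f(v)$ vanishes on $\mathcal J$.

To find such a vertex, repeat the following while the columns indexed by the support of $v$ are dependent. By Gaussian elimination on these columns, find an integral $d\ne0$ with $Ad=0$ that vanishes outside the support. Choose its sign so that $f(d)\le0$ and $d$ has a negative coordinate. This is possible because $f(d)<0$ forces a negative coordinate, while for $f(d)=0$ either sign is allowed. Move $v$ along $d$ until a further coordinate becomes zero.

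There are at most $l$ moves, and none increases $f$. Each $d$ has size polynomial in that of $A$. A move multiplies a common denominator of $v$ by some $|d_j|$, and multiplies $\|v\|_\infty$ by at most $1+\|d\|_\infty$. So all sizes stay polynomial. ■

The next proof uses the homogeneous self-dual system (see [16]) and follows its path outwards, as in [14]. It relies only on Theorem 4 and Lemma 6.

**Proof of Lemma 5:** Put $h=2n+1$, and define the $h\times h$ matrix $B$ by

$$B\xi=(Mx+\lambda q,\ -M^Tz,\ -q^Tz)\qquad\text{for }\xi=(z,x,\lambda).$$

Since $\xi^TB\xi=0$ for all $\xi$, the matrix $B$ has no certificate for $\tilde\kappa=0$. Let $\varepsilon$ be the number given by Lemma 6 for

$$\mathcal Q=\{(\xi,\eta,\theta)\ge0:\ \eta-B\xi=\theta(e-Be),\ \ \xi_h+\eta_h=1\}.$$

Apply Theorem 4 to $B$ with $\tilde\kappa=0$, the starting pair $(e,e)$ and $\mu=\varepsilon^{-2}$. It returns $\xi,\eta>0$ with $\eta-B\xi=e-Be$ and

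$$c:=\xi_h+\eta_h\ge2\sqrt{\mu/2}\ge1/\varepsilon.$$

Thus $(\xi,\eta,1)/c$ lies in $\mathcal Q$, and its last coordinate is at most $\varepsilon$. Lemma 6 yields a point of $\mathcal Q$ with $\theta=0$, and hence $(z,x,\lambda)\ge0$ with

$$Mx+\lambda q\ge0,\qquad -M^Tz\ge0,\qquad \lambda-q^Tz=1.$$

If $\lambda>0$, then $(x/\lambda,\ Mx/\lambda+q)\in\mathcal F$. If $\lambda=0$, then $(-M^Tz,\ z)\in\mathcal F_D$. ■
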